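# A SHORT PROOF OF THE OPTIMALITY GUARANTEE FOR GENERATIVE LEARNING ON NON-CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow model can solve a non-convex problem by generating several candidates and returning the best one. Liang & Chen (2024) bound the failure probability of this scheme in terms of the learning error, the number of Euler steps, and the number of candidates. Their argument imports an evolution identity for the Kullback–Leibler (KL) divergence, Pinsker's inequality, and an invertibility lemma for Euler steps. We give a self-contained proof, with the same constants, that uses none of the three. It differentiates the rational expression $(p-q)^2/(p+2q)$ along two flows. After one integration by parts, the required estimate reduces to the fact that three positive numbers with sum 3 have product at most 1. The discretization estimate takes one line.

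## 1 INTRODUCTION

Non-convex problems may have several optimal solutions for one input, and a neural network (NN) trained by regression tends to average them. Liang & Chen (2024) therefore learn a distribution of solutions with a rectified flow (RectFlow) (Liu et al., 2022). Their main theorem states that the best of $m$ generated solutions has an optimality gap larger than $\delta$ with probability at most

$$\left(1-\Pr(S_c^\delta|c)+C_1\epsilon_\theta^{1/4}+C_2k^{-1/2}\right)^m. \tag{1}$$

Here $\Pr(S_c^\delta|c)$ is the probability that a training solution is $\delta$-optimal, $\epsilon_\theta$ is the mean squared error of the learned vector field, and $k$ is the number of Euler steps.

The difficulty in (1) is to turn an error between vector fields into a total variation (TV) distance between distributions. The known proof goes through the KL divergence, although that quantity appears in neither the statement nor its constants. This paper removes the detour. Its contributions are as follows.

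▷ In Sec. 4, we compare two flows in TV by a direct computation with bounded test functions. We also read the Euler error directly off a fixed-point equation.

▷ In Sec. 5, we recover both parts of the theorem, with the explicit constants of the original proof. The bound holds for any target density and any Borel set of acceptable solutions.

## 2 Related Work

Table 1 lists the main ways of comparing two deterministic flows.

Table 1: Approaches to comparing the flows of a target field $u$ and a learned field $v$.

| Approach | Controls TV | Free of $\nabla\cdot(u-v)$ | Free of KL and Pinsker | Gives the constants in (1) |
|---|---|---|---|---|
| KL evolution | ✓ | ✓ | ✗ | ✓ |
| $L^1$ stability | ✓ | ✗ | ✓ | ✗ |
| Trajectory coupling | ✗ | ✓ | ✓ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

**KL evolution.** Lu et al. (2022, Theorem 3.1) and Albergo et al. (2023) express the KL divergence between two flows through their velocity and score differences. Chen et al. (2023) analyze discretized samplers by interpolating them into ordinary differential equations (ODEs), a device we also use. Liang & Chen (2024) combine these tools with Pinsker's inequality, and theirs is the simplest earlier proof of (1) known to us. The later analysis of Su et al. (2025) starts from the same identity.

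**Other stability estimates.** TV can also be bounded through the $L^1$ stability of the continuity equation (Huang et al., 2024; Li et al., 2024; Huang et al., 2025; Guan et al., 2026). These bounds involve $\nabla\cdot(u-v)$, which must be assumed small or controlled by further estimates. Coupling trajectories gives Wasserstein bounds (Benton et al., 2023), which do not control the probability of a general set.

**Quadratic divergences.** Up to a factor, $\int(p-q)^2/(p+2q)$ is a divergence of Györfi & Vajda (2001); see also Nishiyama & Sason (2020). We take the weight $p+2q$ from a classical proof of Pinsker's inequality, usually attributed to Kemperman (1969); see Tsybakov (2009, Lemma 2.5). Divergences other than KL have been tracked along pairs of Fokker–Planck equations before (Branicki & Uda, 2019; Altschuler & Chewi, 2024).

In summary, neither the functional nor the resulting TV inequality is new. Our observation is that this functional can be differentiated directly, with no loss in the constant. The final assembly, by the triangle inequality and independence, follows Liang & Chen (2024).

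## 3 Problem Statement

Fix an input $c\in\mathbb R^d$ and omit it from the notation. The problem is to minimize a continuous function $f:\mathbb R^n\to\mathbb R$ over a compact set $\mathcal K$. Write $f^*$ for the optimal value and

$$S^\delta=\{x\in\mathcal K: f(x)\le f^*+\delta\}.$$

Training solutions have a density $p_d$. Liang & Chen (2024) take $p_d\propto e^{-\beta f}\mathbf 1_{\mathcal K}$, so that $p_d(S^\delta)=\Pr(S_c^\delta|c)$. We use the same symbol for a density and its measure, and put $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|=\frac12\int|p-q|$.

The target ODE $\dot x_t=u(x_t,t)$ carries $p_0=\mathcal N(0,I_n)$ to $p_1=p_d$ through densities $p_t$. The NN field $v=v_\theta$ is $L_x$-Lipschitz in $x$ and $L_t$-Lipschitz in $t$. Its error is

$$\epsilon_\theta=\int_0^1\!\!\int p_t\,\|u-v\|^2\,dx\,dt<\infty.$$

A solution $\hat x=y_1$ is generated by the Euler scheme

$$y_0\sim\mathcal N(0,I_n),\qquad y_{(i+1)/k}=y_{i/k}+\tfrac1k\,v(y_{i/k},i/k),\quad i=0,\dots,k-1. \tag{2}$$

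### 3.1 THREE FLOWS AND THEIR REGULARITY

A *flow* $(p,a)$ consists of a field $a$ and the densities $p_t$ of a random, absolutely continuous solution of $\dot x_t=a(x_t,t)$ on $[0,1]$. The constants in (1) refer to three flows started from $\mathcal N(0,I_n)$: the target flow $(p,u)$, the learned flow $(q,v)$, and the Euler flow $(\hat q,\hat v)$.

To define the last one, let $k>L_x$ and $s=t-\lfloor kt\rfloor/k$. The map $w\mapsto v(x-sw,t-s)$ is a contraction, so there is a unique $\hat v(x,t)$ with

$$\hat v(x,t)=v\big(x-s\,\hat v(x,t),\,t-s\big). \tag{3}$$

Let $y_t$ interpolate (2) linearly, and let $\hat q_t$ be its density. Between grid times, $y_t-s\dot y_t=y_{t-s}$, so $\dot y_t$ solves (3) at $x=y_t$. Hence $\dot y_t=\hat v(y_t,t)$.

**Assumption 1.** The three flows are *classical*. For a flow $(p,a)$, this means:

(i) $p$ is positive and continuous on $\mathbb R^n\times[0,1)$;

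(ii) away from finitely many times, $p$ is $C^1$ and $a$ is continuous;

(iii) the mean path length $\int_0^1\!\int p\|a\|$ is finite.

Conditions (i) and (ii) spell out regularity that the original proof uses when it invokes the KL identity. They hold for RectFlow with a $C^2$ network: $p_t$ is a Gaussian mixture for $t<1$, and $q_t,\hat q_t$ are images of a Gaussian under $C^2$ diffeomorphisms.

Condition (iii) is automatic. Each of the three paths satisfies $\|\dot x_t\|\le e_t+M(1+\max_{r\le t}\|x_r\|)$ for a constant $M$, where $e_t=\|(u-v)(x_t,t)\|$ for the target and $e_t=0$ otherwise. Since $\mathbb E\int_0^1e_t\,dt\le\epsilon_\theta^{1/2}$, Grönwall's inequality gives (iii).

## 4 OUR QUADRATIC COMPARISON FRAMEWORK

The framework has two parts: a comparison of two arbitrary flows in Sec. 4.1, and a pointwise bound on the Euler field in Sec. 4.2.

### 4.1 Comparing two flows

For a classical flow $(p,a)$ and $\varphi\in C_c^1(\mathbb R^n)$, the chain rule applied to $\mathbb E\,\varphi(x_t)$ gives, at all but the exceptional times,

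$$\int\varphi\,\partial_tp=\int p\,a\cdot\nabla\varphi. \tag{4}$$

This is the Fokker–Planck equation after integration by parts.

**Proposition 4.1.** *Let $(p,a)$ and $(q,b)$ be classical flows with $p_0=q_0$. Then*

$$\mathrm{TV}(p_1,q_1)^2\le\frac J2,\qquad\text{where}\quad J=\int_0^1\!\!\int p\,\|a-b\|\,\Big\|\nabla\log\frac pq\Big\|\,dx\,dt. \tag{5}$$

*Proof.* Put

$$g=\frac{p-q}{p+2q}\in\Big(-\frac12,\,1\Big),\qquad F=\frac{(p-q)^2}{p+2q}.$$

The definition of $g$ and the quotient rule give

$$(1-g)\,p=(1+2g)\,q,\qquad \partial_tF=(2g-g^2)\,\partial_tp-(2g+2g^2)\,\partial_tq. \tag{6}$$

By the first identity, $\nabla\log(p/q)=3\nabla g/[(1-g)(1+2g)]$. The positive numbers $1-g$, $1-g$, $1+2g$ have sum 3, so their product is at most 1. Therefore

$$(1-g)\|\nabla g\|=\frac{(1-g)^2(1+2g)}{3}\Big\|\nabla\log\frac pq\Big\|\le\frac13\Big\|\nabla\log\frac pq\Big\|. \tag{7}$$

Take a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ that equals 1 on the ball of radius $R$ and has $\|\nabla\chi\|\le1/R$. Apply (4) to both terms of $\chi\,\partial_tF$. The coefficients $2g-g^2$ and $2g+2g^2$ have absolute value at most 4, so

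$$\frac{d}{dt}\int\chi F\le2\int\chi\,\big[(1-g)p\,a-(1+2g)q\,b\big]\cdot\nabla g+\frac4R\int\big(p\|a\|+q\|b\|\big).$$

By (6), the bracket equals $(1-g)p\,(a-b)$. Use (7), integrate from time 0, where $F=0$, to a time $T<1$, and let $R\to\infty$. This yields $\int F(x,T)\,dx\le\frac23J$. By Cauchy–Schwarz,

$$\Big(\int|p_T-q_T|\Big)^2\le\int(p_T+2q_T)\cdot\int F(x,T)\,dx\le2J.$$

Thus $\int\varphi\,(p_T-q_T)\le\sqrt{2J}$ for every continuous $\varphi$ with $|\varphi|\le1$. The paths are continuous, so the same holds at $T=1$. Taking the supremum over $\varphi$ gives (5). □

Two **remarks** explain the saving. First, with the classical proof of Pinsker's inequality written out, the earlier route is

$$\mathrm{TV}^2\le\tfrac34\int F\le\tfrac12\,\mathrm{KL}\le\tfrac12J.$$

Its second step needs the inequality $3(r-1)^2\le(2r+4)(r\log r-r+1)$. Its third step integrates by parts against the unbounded functions $\log(p/q)$ and $p/q$, which calls for tail conditions or a further truncation. Equations (6) and (7) replace both steps.

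Second, the weight $p+2q$ is what preserves the constant. With this weight, the product in (7) is largest exactly at $p=q$.

### 4.2 Bounding the Euler field

**Proposition 4.2.** *For $k>L_x$, we have $\|v-\hat v\|\le(L_t+L_x\|\hat v\|)/k$ everywhere.*

*Proof.* By (3), $\|v(x,t)-\hat v\|=\|v(x,t)-v(x-s\hat v,t-s)\|\le s\,(L_t+L_x\|\hat v\|)$, and $s<1/k$. □

## 5 Performance Analysis

We now state the guarantee and then discuss its scope.

### 5.1 Solution optimality and run-time complexity

Define two Fisher divergences and a Lipschitz moment:

$$D_1=\int_0^1\!\!\int p\,\Big\|\nabla\log\frac pq\Big\|^2,\qquad D_2=\int_0^1\!\!\int q\,\Big\|\nabla\log\frac q{\hat q}\Big\|^2,\qquad B=\int_0^1\!\!\int q\,\big(L_t+L_x\|\hat v\|\big)^2.$$

The constants of Liang & Chen (2024, Appendix A, after Eq. (37)) are

$$C_1=\frac{\sqrt2}{2}D_1^{1/4},\qquad C_2=\frac{\sqrt2}{2}(D_2B)^{1/4}.$$

A bound containing an infinite constant is read as trivial.

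**Theorem 1** (Liang & Chen, 2024)**.** *Let $k>L_x$, let Assumption 1 hold, and let $\hat x_1,\dots,\hat x_m$ be independent outputs of* (2)*. Then:*

• *for every $\delta>0$,*

$$\Pr\Big(\min_{i\le m}f(\hat x_i)>f^*+\delta\Big)\le\Big(1-p_d(S^\delta)+C_1\epsilon_\theta^{1/4}+C_2k^{-1/2}\Big)^m, \tag{8}$$

*and, more generally, for every Borel set $A$,*

$$\Pr\big(\hat x_i\notin A\text{ for all }i\big)\le\Big(1-p_d(A)+C_1\epsilon_\theta^{1/4}+C_2k^{-1/2}\Big)^m; \tag{9}$$

• *if $v$ is a fully connected NN with $l$ layers of width $\mathcal O(n+d)$, one solution costs $\mathcal O(k\,l\,(n+d)^2)$ operations.*

Appendix A derives the theorem from the two propositions. Three **remarks** relate it to the original statement.

First, (8) decays exponentially in $m$ whenever the two error terms sum to less than $p_d(S^\delta)$. Since $S^\delta\subseteq\mathcal K$, inequality (9) gives the same guarantee for finding a candidate that is also feasible.

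Second, the condition on $k$ loses nothing. The original proof also takes the step small, for instance $k\ge2L_x$, in order to define $\hat v$. For $k\le L_x$, the bounds hold trivially with $C_2=\sqrt{L_x}$.

Third, the original theorem speaks of a gap *larger than* $\delta$, as in (8), but its display has "$\ge$". Taking $A=\{x\in\mathcal K:f(x)<f^*+\delta\}$ in (9) gives that display whenever $p_d(f=f^*+\delta)=0$, which covers all but countably many $\delta$. At the remaining values, "$\ge$" has to be paired with this strict sublevel set. For example, let $\mathcal K=[0,1]$, $f(x)=\min(x,\delta)$, $\delta<1$ and $\beta=0$. Then $p_d(S^\delta)=1$, yet even an exact sampler has $\Pr(\min_if(\hat x_i)\ge\delta)=(1-\delta)^m>0$.

### 5.2 Scope and limitations

The proof does not use the Boltzmann form of $p_d$ or the RectFlow form of $u$. Because the constants are unchanged, any estimate of $D_1$ and $D_2$ through Lipschitz properties of the fields applies here as well.

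The constants also keep their original limitations. They depend on the trained network, $C_2$ depends on $k$ through the Euler flow, and they need not be finite. For instance, take RectFlow with $p_d$ uniform on $[0,1]$, and put $\sigma=1-t$. Then $p_t(\pm\sigma)\to\Phi(\pm1)$ as $t\to1$, where $\Phi$ is the normal distribution function. If $q$ is continuous and positive at $(x,t)=(0,1)$, Cauchy–Schwarz on $[-\sigma,\sigma]$ gives

$$\int p_t\Big(\partial_x\log\frac{p_t}{q_t}\Big)^2=4\int q_t\Big(\partial_x\sqrt{p_t/q_t}\Big)^2\ge\frac{\kappa}{1-t}$$

for some $\kappa>0$ and all $t$ near 1. Hence $D_1=\infty$, whichever proof is used. In such cases one may replace $C_1\epsilon_\theta^{1/4}$ by the quantity $\sqrt{J/2}$ from (5), which does not square the score difference.

## 6 Conclusion

The guarantee of Liang & Chen (2024) follows from differentiating one rational function of two densities. This recovers the original constants without the KL identity or Pinsker's inequality, and a fixed-point description of the Euler field makes the discretization estimate immediate.

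## A PROOF FOR THEOREM 1

*Proof.* **(a) Optimality loss.** Apply Proposition 4.1 to the flows $(p,u),(q,v)$, and then to $(q,v),(\hat q,\hat v)$. Bound $J$ by Cauchy–Schwarz in both cases, using Proposition 4.2 in the second:

$$\mathrm{TV}(p_d,q_1)^2\le\tfrac12\sqrt{D_1\epsilon_\theta}=C_1^2\,\epsilon_\theta^{1/2},\qquad \mathrm{TV}(q_1,\hat q_1)^2\le\tfrac12\sqrt{D_2B/k^2}=C_2^2/k.$$

Hence every Borel set $A$ satisfies

$$\hat q_1(A)\ge p_d(A)-C_1\epsilon_\theta^{1/4}-C_2k^{-1/2}.$$

By independence, all $m$ candidates miss $A$ with probability $(1-\hat q_1(A))^m$, which proves (9). If $\min_if(\hat x_i)>f^*+\delta$, then all candidates miss $S^\delta$, which proves (8).

**(b) Run-time complexity.** Scheme (2) evaluates the NN $k$ times. Each evaluation passes through $l$ layers, and each layer costs $\mathcal O((n+d)^2)$ operations. □
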